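# Global convergence of Newton's method without convexity for semilinear equations with a maximum principle

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $A$ be a linear operator on $L^\infty$ such that $A+\lambda$ has a positive inverse for every $\lambda\ge0$, for example a Dirichlet Laplacian or a nonsingular M-matrix. Let $\varphi\in C^1(\mathbb R)$. We prove that the undamped Newton method for $Au+\rho\varphi(u)=f$ converges for all such $A$, all bounded $\rho\ge0$ and $f$, and all bounded starting points if and only if
$$\frac{\varphi(t)-\varphi(s)}{t-s}\le\varphi'(s)+\varphi'(t)\qquad(s\ne t).$$
This covers the nonconvex functions $|u|^pu$ ($p>0$) and $\sinh u$, with data of arbitrary sign and size. We also construct majorizing sequences that require no smallness condition. For sums of a convex and a concave nondecreasing function with Hölder derivatives, the resulting iteration count is optimal over this class of equations up to a logarithmic factor.

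**KEYWORDS:** Newton's method; global convergence; semilocal convergence; Hölder continuity; majorizing sequence; maximum principle.

**AMS Subject Classification:** 65J15, 65H10, 47H07, 35J61.

## 1. INTRODUCTION

We consider the semilinear equation
$$\mathcal F(u):=Au+\phi(\cdot,u)-f=0,\tag{1.1}$$
where $A$ is linear and $\phi$ acts pointwise. With $g=\partial_u\phi$, Newton's method reads
$$Au_{n+1}+\phi(\cdot,u_n)+g(\cdot,u_n)(u_{n+1}-u_n)=f,\qquad n=0,1,2,\ldots\tag{1.2}$$

Boundary value problems with a power nonlinearity are standard test cases for Newton's method under mild differentiability conditions. The semilocal theory, as developed by Cianciaruso and De Pascale [5] and by Argyros and Khattri [2], aims to admit as many starting points as possible. It still requires the first step to be small. The classical way to remove this restriction is to assume a maximum principle for $A$ together with convexity or concavity of $\phi$ [10], [12, §13.3]. That excludes
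$$-\Delta u+|u|^pu=f\qquad\text{and}\qquad-\Delta u+\sinh u=f$$
when the iterates change sign. For nonconvex problems, convergence is usually secured by altering the method, through damping [3, 9, 13], nested iterations [4] or two-sided schemes [11].

We show that no alteration is needed for these equations, and we find the exact replacement for convexity. For operators with a positive resolvent, the results are as follows.

1. If $\phi$ is nondecreasing and no secant slope exceeds the sum of the slopes at its endpoints, then (1.2) converges from every bounded starting point. For $u_0\in D(A)$, the whole orbit satisfies $|u_j-u_k|\le A^{-1}|\mathcal F(u_0)|$ (Theorem 3.4).
2. For $\phi=\rho(x)\varphi(u)$ with $\varphi\in C^1$, the slope condition is necessary for convergence with all weights $\rho\ge0$ and all data. This is so even for the Dirichlet Laplacian on one fixed smooth domain (Theorem 3.6).
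3. Let $\phi$ be the sum of a convex and a concave nondecreasing function with $p$-Hölder derivatives. Then a Kantorovich-type quantity $h$ determines only the duration of the initial phase: convergence of order $1+p$ begins within $\lceil4h^{1/(1+p)}/p\rceil$ steps (Theorem 3.8). The exponent of $h$ cannot be lowered in this class (Example 4.3).
4. For $-\varepsilon\Delta u+\sinh u=f$ with homogeneous Dirichlet or Neumann conditions and $u_0=0$, the error after $\lceil\|f\|_\infty\rceil+k$ steps is at most $2^{1-2^k}$, for every $\varepsilon>0$ (Example 4.2).

We know of no earlier proof of global convergence of (1.2) for the two model equations with data of arbitrary sign. The iterates need not be monotone. Our proof applies the maximum principle to the difference of two arbitrary iterates, and so controls the pointwise oscillation of the entire orbit.

Section 2 recalls earlier results and fixes the hypotheses. Section 3 contains the convergence analysis, and Section 4 the examples.

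## 2. Preliminaries

Suppose that $\mathcal F'(u_0)^{-1}\mathcal F'$ has $p$-Hölder constant $L$ and center-Hölder constant $L_0$, and that the first Newton step has length at most $\eta$. The analysis in [2] rests on the sequence
$$s_0=0,\quad s_1=\eta,\quad s_{n+2}=s_{n+1}+\frac{L(s_{n+1}-s_n)^{1+p}}{(1+p)(1-L_0s_{n+1}^p)}$$
and on a refinement of it. Both require at least
$$L_0\eta^p<1.\tag{2.1}$$

The Newton–Baluev theorem [12, §13.3] needs no such bound. If $\mathcal F:\mathbb R^N\to\mathbb R^N$ is $C^1$, componentwise convex and has a zero, and $\mathcal F'(u)^{-1}\ge0$ everywhere, then the iterates decrease to that zero from the first step on. Monotonicity also underlies the global result of [8] for unilateral constraints and M-matrices.

Throughout, $\mathbf X=L^\infty(\Omega)$ is the real space over a measure space $\Omega$, with norm $\|\cdot\|$. A finite set $\Omega$ gives $\mathbb R^N$ with the max-norm. Inequalities between functions hold almost everywhere. Fix $\kappa\in\mathbb R$; the basic case is $\kappa=0$. Our hypothesis on $A:D(A)\subseteq\mathbf X\to\mathbf X$ is resolvent positivity, cf. [1]:

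**(A)** For every $\lambda\ge\kappa$, the operator $A+\lambda$ is bijective and $R_\lambda=(A+\lambda)^{-1}$ is positive.

We put
$$\psi=R_\kappa1,\qquad\beta=\|\psi\|=\|R_\kappa\|.$$
Standard examples, on bounded smooth domains where applicable, are:

- a nonsingular M-matrix, with $\kappa=0$;
- $-\Delta$ with Dirichlet conditions, with $\kappa>-\lambda_1$, where $\lambda_1$ is its first eigenvalue;
- $-\Delta$ with Neumann conditions, with $\kappa>0$;
- $\partial_t-\Delta$ on a finite time interval, with zero initial and boundary values and any $\kappa$.

Let $g:\Omega\times\mathbb R\to\mathbb R$ be jointly measurable and bounded on $\Omega\times J$ for each bounded interval $J$. Let
$$\phi(x,s)=\phi(x,0)+\int_0^sg(x,\xi)\,d\xi,\qquad\phi(\cdot,0),\,f\in\mathbf X.$$
We do not assume that $g$ is continuous, so (1.2) includes generalized Newton methods for functions with kinks. The method is *well defined* if every $A+g(\cdot,u_n)$ is bijective.

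Suppressing $x$, write
$$T(s,a)=\phi(s)+g(s)(a-s),\qquad K(s,t)=g(s)+g(t)-\frac{\phi(t)-\phi(s)}{t-s},\qquad K(s,s)=g(s).$$
Then (1.2) becomes $Au_{n+1}+T(u_n,u_{n+1})=f$, and
$$T(s,t)-T(t,s)=(t-s)K(s,t).\tag{2.2}$$
Our hypothesis on the nonlinearity, on an interval $I$, is:

**(C)** $K(s,t)\ge\kappa$ for all $s,t\in I$, including $s=t$.

A *modulus* of $g$ on $I$ is a nondecreasing function $\omega\ge0$, independent of $x$, such that $|g(s)-g(t)|\le\omega(|s-t|)$ on $I$. It need not vanish at zero, so a constant modulus is always available on bounded sets.

## 3. Semilocal and global convergence analysis

We begin with three auxiliary results. The first uses the shift of $A$ familiar from monotone iteration [14].

**Lemma 3.1.** *Assume (A). For $\sigma\ge0$ let $P_\sigma=\sigma R_{\kappa+\sigma}$.*

*(i) We have $P_\sigma\psi\le\dfrac{\beta\sigma}{1+\beta\sigma}\psi$, and $\|P_\sigma^n\|\to0$ geometrically.*

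*(ii) If $w,y\in\mathbf X$ and $w\le P_\sigma w+R_{\kappa+\sigma}y$, then $w\le R_\kappa y$.*

*(iii) If $c\in\mathbf X$ and $c\ge\lambda\ge\kappa$, then $A+c$ is bijective and $0\le(A+c)^{-1}\le R_\lambda$.*

*Proof.* The function $(A+\kappa+\sigma)\psi=1+\sigma\psi$ dominates both $(\beta^{-1}+\sigma)\psi$ and $1$. Applying $R_{\kappa+\sigma}$ gives the inequality in (i), as well as $P_\sigma1\le\sigma\psi$. Hence
$$P_\sigma^{n+1}1\le\sigma\Big(\frac{\beta\sigma}{1+\beta\sigma}\Big)^n\psi.$$
By positivity, this proves (i).

The resolvent identity is $R_\kappa=P_\sigma R_\kappa+R_{\kappa+\sigma}$. In (ii), the function $z=w-R_\kappa y$ therefore satisfies $z\le P_\sigma z$. Thus $z\le P_\sigma^nz\to0$.

In (iii) we may take $\lambda=\kappa$, since (A) persists when $\kappa$ increases. Choose $\sigma$ with $c\le\kappa+\sigma$ and put $Qv=R_{\kappa+\sigma}((\kappa+\sigma-c)v)$. Then $0\le Q\le P_\sigma$, and $(A+c)v=y$ is equivalent to $v=Qv+R_{\kappa+\sigma}y$. Consequently
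$$0\le(A+c)^{-1}=\sum_{n\ge0}Q^nR_{\kappa+\sigma}\le\sum_{n\ge0}P_\sigma^nR_{\kappa+\sigma}=R_\kappa.\qquad\square$$

The next lemma compares two different tangent lines. It takes the place of convexity.

**Lemma 3.2.** *Let (C) hold on $I$, with modulus $\omega$. Let $s,t\in I$, $\sigma\ge\omega(|s-t|)$ and*
$$c=\max\{\kappa,\ g(s)-\sigma,\ g(t)-\sigma\}.$$
*If $s,t,a,b$ lie in an interval of length $w$, then*
$$T(s,a)-T(t,b)\ge(c+\sigma)(a-b)-\sigma w.\tag{3.1}$$
*The points $a,b$ need not belong to $I$.*

*Proof.* Let $\mu$ be the mean of $g$ between $s$ and $t$, with $\mu=g(s)$ if $s=t$. The numbers $g(s)$, $g(t)$, $\mu$ differ pairwise by at most $\sigma$. Together with (C), this shows that each of
$$g(s),\qquad g(t),\qquad\mu,\qquad K(s,t)=g(s)+g(t)-\mu$$
is at least $c$.

Denote the interval of length $w$ by $[m,M]$. Then
$$T(s,M)-T(t,m)=\begin{cases}g(s)(M-s)+\mu(s-t)+g(t)(t-m),&s\ge t,\\ g(s)(M-t)+K(s,t)(t-s)+g(t)(s-m),&s<t.\end{cases}$$
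In either case the three lengths are nonnegative and add up to $w$. So the expression is at least $cw$. Since $g(s),g(t)\le c+\sigma$, we obtain
$$T(s,a)-T(t,b)\ge cw-(c+\sigma)\big[(M-a)+(b-m)\big],$$
which is (3.1). $\square$

The third lemma is used only for the sharper iteration counts. Put
$$\gamma(w)=w-1+e^{-w}\qquad(w\ge0).$$
This function is increasing, and $0\le\gamma(w)\le\min\{w,w^2/2\}$.

**Lemma 3.3.** *Let $\phi\in C^1(\mathbb R)$ be nondecreasing and either convex or concave. Let $s,t,a,b$ lie in an interval of length $w$, with $d=a-b\ge0$.*

*(i) If $\phi'$ is $p$-Hölder with constant $H$, then*
$$T(s,a)-T(t,b)\ge-\frac H{1+p}(w-d)^{1+p}.$$

*(ii) If $\phi\in C^2$, $|\phi''|\le Z\phi'$ with $Z>0$, and $Zd\ge\gamma(Zw)$, then $T(s,a)\ge T(t,b)$.*

*Proof.* Replacing $\phi(\xi)$ by $-\phi(-\xi)$ and $(s,a,t,b)$ by $(-t,-b,-s,-a)$ reduces the concave case to the convex one. We may thus use $T(t,b)\le\phi(b)$.

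(i) Let $z$ be the point of $[b,a]$ nearest to $s$. Then $|s-z|\le w-d$, and
$$T(s,a)\ge T(s,z)\ge\phi(z)-\frac H{1+p}|s-z|^{1+p}.$$
The claim follows from $\phi(z)\ge\phi(b)$.

(ii) By scaling, let $Z=1$. The function $e^{-\xi}\phi'(\xi)$ is nonincreasing. With $y=b-s$, of either sign, integration gives
$$\phi(b)-\phi(s)\le\phi'(s)(e^y-1).$$
It therefore suffices to show that $e^y-1\le y+d$.

If $y\le0$, then $e^y-1-y=\gamma(-y)\le\gamma(w)\le d$. If $y>0$, put $q=y+d=a-s\le w$. From $d\ge\gamma(q)$ we get $y\le1-e^{-q}\le\log(1+q)$, as required. $\square$

We can now prove the main theorem.

**Theorem 3.4.** *Assume (A). Let $u_0\in D(A)$ and $r=R_\kappa|\mathcal F(u_0)|$. Suppose that, for almost every $x$, condition (C) holds on*
$$I(x)=[u_0(x)-r(x),\,u_0(x)+r(x)],$$
*and let $\omega$ be a modulus of $g$ on these intervals. Then Newton's method is well defined and*
$$|u_j-u_k|\le r\qquad\text{for all }j,k\ge0.\tag{3.2}$$
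*The iterates converge in $\mathbf X$ to the unique solution $u^\star$ of (1.1) with $|u^\star-u_0|\le r$. Moreover, $\|u_n-u^\star\|\le t_n$, where*
$$t_0=\beta\|\mathcal F(u_0)\|,\qquad t_{n+1}=\frac{\beta\omega(t_n)}{1+\beta\omega(t_n)}\,t_n.\tag{3.3}$$

*If (C) holds on $\mathbb R$, then (1.1) has exactly one solution, and Newton's method converges to it from every $u_0\in\mathbf X$.*

*Proof.* Set $u_{-1}=u_0$. As long as the iterates exist,
$$A(u_j-u_k)+T(u_{j-1},u_j)-T(u_{k-1},u_k)=(\delta_{j0}-\delta_{k0})\mathcal F(u_0).\tag{3.4}$$
Note also that $r\le t_0\psi/\beta\le t_0$.

*Step 1: the orbit bound.* Suppose that $u_0,\ldots,u_{N-1}$ exist and satisfy (3.2). Their values lie in $I(x)$, so $g(u_{N-1})\ge\kappa$. Hence $u_N$ exists by Lemma 3.1(iii). Put
$$W=\max_{0\le j,k\le N}(u_j-u_k),\qquad\sigma=\omega(t_0).$$
Fix $j,k\le N$. Apply Lemma 3.2 pointwise with
$$s=u_{j-1},\quad t=u_{k-1},\quad a=u_j,\quad b=u_k,\quad w=W.$$
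The resulting function $c$ belongs to $\mathbf X$ and satisfies $c\ge\kappa$. By (3.4),
$$(A+c+\sigma)(u_j-u_k)\le\sigma W+|\mathcal F(u_0)|.$$
The right side is nonnegative, so Lemma 3.1(iii) gives
$$u_j-u_k\le P_\sigma W+R_{\kappa+\sigma}|\mathcal F(u_0)|.$$
Take the maximum over $j,k$. Lemma 3.1(ii) yields $W\le r$, which completes the induction.

*Step 2: contraction of the oscillation.* Define
$$W_n=\sup_{j,k\ge n}(u_j-u_k).\tag{3.5}$$
These functions are measurable and lie between $0$ and $r$. We claim that $W_n\le t_n\psi/\beta$. This holds for $n=0$.

Assume it for $n$, and let $\sigma=\omega(t_n)$ and $j,k\ge n+1$. At almost every $x$, the four iterates in (3.4) lie in an interval of length $W_n(x)\le t_n$. The right side of (3.4) now vanishes. The argument of Step 1 therefore gives $u_j-u_k\le P_\sigma W_n$. By Lemma 3.1(i),
$$W_{n+1}\le P_\sigma W_n\le t_{n+1}\psi/\beta.$$

*Step 3: the limit.* The factors in (3.3) are nonincreasing and less than one, so $t_n\to0$. Thus $\{u_n\}$ is a Cauchy sequence, and its limit satisfies $\|u_n-u^\star\|\le t_n$. Since $g$ is bounded on bounded sets, we may pass to the limit in
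$$u_{n+1}=R_\kappa\big(f+\kappa u_{n+1}-T(u_n,u_{n+1})\big).$$
This shows that $u^\star\in D(A)$ and $\mathcal F(u^\star)=0$.

The difference $v$ of two solutions with values in $I(x)$ satisfies $(A+c)v=0$, where $c\ge\kappa$ is a mean of $g$. Hence $v=0$.

Finally, let (C) hold on $\mathbb R$. The uniqueness argument then applies to any two solutions. For any $u_0\in\mathbf X$, Lemma 3.1(iii) produces $u_1\in D(A)$, and the first part applies with $u_1$ as starting point. $\square$

**Remark 3.5.** Condition (C) holds whenever $g\ge\kappa$ is quasiconvex. Indeed, the mean of $g$ between $s$ and $t$ is then at most $\max\{g(s),g(t)\}$, so $K(s,t)\ge\min\{g(s),g(t)\}$.

For $\kappa=0$ this includes all nondecreasing convex or concave $C^1$ functions, $|s|^ps$ for every $p>0$, $\sinh s$, and the two-sided penalty $(s-1)^+-(-1-s)^+$. Since $K$ is linear in $(\phi,g)$, nonnegative combinations of translates are included too. The coefficients and translations may be bounded functions of $x$, which allows inhomogeneous boundary data.

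If $\omega(t)=Ht^p$, then (3.3) becomes
$$t_{n+1}=\frac{\beta H\,t_n^{1+p}}{1+\beta H\,t_n^p}.\tag{3.6}$$
This sequence tends to zero with order $1+p$ for every $t_0$.

Next we show that (C) is the exact condition.

**Theorem 3.6.** *Let $\varphi\in C^1(\mathbb R)$, and fix a bounded smooth domain $\Omega_0\subset\mathbb R^d$, $d\ge1$. The following are equivalent.*

*(a) $\dfrac{\varphi(t)-\varphi(s)}{t-s}\le\varphi'(s)+\varphi'(t)$ for all $s\ne t$.*

*(b) For every $A$ satisfying (A) with $\kappa=0$ and all $\rho,f,u_0\in\mathbf X$ with $\rho\ge0$, Newton's method for $Au+\rho\varphi(u)=f$ is well defined and converges.*

*(c) The assertion in (b) holds for $A=-\Delta$ on $\Omega_0$ with Dirichlet conditions.*

*(d) For all $\lambda>0$ and $f,u_0\in\mathbb R$, Newton's method for the scalar equation $\lambda u+\varphi(u)=f$ is well defined and converges.*

*Proof.* Let $T$ and $K$ refer to $\varphi$. Since $K$ is continuous, (a) means $K\ge0$ on $\mathbb R^2$. So (a) implies (b) by Theorem 3.4. Statements (c) and (d) are special cases of (b).

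Suppose that (a) fails, so that $K(s,s+\tau)<0$ for some $s$ and some $\tau>0$. Put
$$t=s+\tau,\qquad\lambda=-K(s,t),\qquad f=\lambda t+T(s,t).$$
By (2.2), we also have $f=\lambda s+T(t,s)$. The scalar method started at $s$ is therefore either not well defined or alternates between $s$ and $t$. Thus (d) fails.

To disprove (c), choose $\delta\in(0,\tau)$ such that $K(s,s+\xi)<0$ for $|\xi-\tau|\le\delta$. Mollify $\min\{\xi,\tau\}$ to obtain a smooth, concave, nondecreasing function $\Theta$ with
$$\Theta(\xi)=\xi\quad(\xi\le\tau-\delta),\qquad\Theta(\xi)=\tau\quad(\xi\ge\tau+\delta).$$
Let $G$ be a positive multiple of a Dirichlet Green function of $\Omega_0$ that exceeds $\tau+\delta$ near its pole. The function $w=\Theta(G)$ is smooth, is positive in $\Omega_0$, and vanishes on the boundary. It is constant near the pole, and elsewhere
$$\Delta w=\Theta''(G)|\nabla G|^2\le0.$$
Hence $\Delta w$ is supported in the compact set $S=\{|G-\tau|\le\delta\}\subset\Omega_0$, on which $\tau-\delta\le w\le\tau$.

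Choose $u\in C_c^\infty(\Omega_0)$ with $u=s$ on $S$, and let $v=u+w$. Define
$$\rho=\frac{\Delta w}{w\,K(s,s+w)}\ \text{ on }S,\qquad\rho=0\ \text{ elsewhere},\qquad f=-\Delta v+\rho\,T(u,v).$$
Then $\rho$ and $f$ are bounded, $\rho\ge0$, and $-\Delta w+\rho K(u,v)w=0$. By (2.2), this gives $-\Delta u+\rho\,T(v,u)=f$. The method started at $u$ is either not well defined or alternates between $u$ and $v$. $\square$

Theorem 3.6 resembles Coppel's theorem [6], by which all orbits of a continuous self-map of a compact interval converge if there is no cycle of period two. Here the absence of scalar breakdowns and two-cycles forces convergence in every dimension.

For sums of convex and concave functions there are finer majorizing sequences. They come from the following comparison result.

**Lemma 3.7.** *Assume (A), let (C) hold on $\mathbb R$, and let $u_0\in D(A)$. Let $w,\tau,y\in\mathbf X$ satisfy $W_n\le w$ and $0\le\tau\le w$. Suppose that:*

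*(i) for almost every $x$, we have $T(s,a)-T(t,b)\ge-y(x)$ whenever $s,t,a,b$ lie in an interval of length $w(x)$ and $a-b=\tau(x)$;*

*(ii) $R_\lambda(y+\lambda\tau)\le\tau$ for all large $\lambda$.*

*Then $W_{n+1}\le\tau$.*

*Proof.* Fix $j,k\ge n+1$ and put $v=u_j-u_k$. By (3.4),
$$-Av=T(u_{j-1},u_j)-T(u_{k-1},u_k).$$
Choose $\lambda>\kappa$ such that (ii) holds and $g(u_{j-1}),g(u_{k-1})\le\lambda$. At a given $x$, enclose the four iterates in an interval $[m,M]$ of length $w(x)$.

If $v\ge\tau$, apply (i) with $a=u_k+\tau$ and $b=u_k$. Since $g\ge\kappa$, this gives $-Av\ge-y+\kappa(v-\tau)$.

If $v<\tau$, choose $a\in[u_j,M]$ and $b\in[m,u_k]$ with $a-b=\tau$. Then (i) gives $-Av\ge-y-\lambda(\tau-v)$.

In both cases
$$(A+\lambda)v\le y+\lambda\tau+(\lambda-\kappa)(v-\tau)^+.$$
Applying $R_\lambda$ and (ii), we find $(v-\tau)^+\le P_{\lambda-\kappa}(v-\tau)^+$. Lemma 3.1(ii) now shows that $v\le\tau$. $\square$

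**Theorem 3.8.** *Assume (A), and let $u_0\in D(A)$ and $p\in(0,1]$. Let $\phi=\kappa s+\phi_1+\phi_2$, where $\phi_1$ is convex in $s$, $\phi_2$ is concave in $s$, and both are nondecreasing and $C^1$ in $s$. Suppose that $\partial_s\phi_i$ is $p$-Hölder on $\mathbb R$ with constant $H_i$, uniformly in $x$, and that $H_1+H_2>0$. Take $g=\partial_s\phi$ and put*
$$\ell=\frac{\beta(H_1+H_2)}{1+p},\qquad t_0=\beta\|\mathcal F(u_0)\|,\qquad h=\ell t_0^p.$$
*Then $\|u_n-u^\star\|\le t_n$, where $t_{n+1}$ is the unique root in $[0,t_n]$ of*
$$t_{n+1}=\ell\,(t_n-t_{n+1})^{1+p}.\tag{3.7}$$
*In particular, with $N=\lceil4h^{1/(1+p)}/p\rceil$,*
$$\ell\,\|u_{N+k}-u^\star\|^p\le2^{-(1+p)^k}\qquad\text{for }k=0,1,2,\ldots\tag{3.8}$$

*Proof.* Condition (C) holds on $\mathbb R$ by Remark 3.5, and we may assume $t_0>0$. We prove $W_n\le t_n\psi/\beta$ by induction, starting from (3.2). In Lemma 3.7 take
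$$w=t_n\psi/\beta,\qquad\tau=t_{n+1}\psi/\beta,\qquad y=A\tau=t_{n+1}/\beta-\kappa\tau.$$
Hypothesis (ii) holds with equality. For (i), apply Lemma 3.3(i) to $\phi_1$ and $\phi_2$. Since $w-\tau\le t_n-t_{n+1}$, we get
$$T(s,a)-T(t,b)\ge\kappa\tau-\frac\ell\beta(t_n-t_{n+1})^{1+p}=-y.$$
This completes the induction and proves the error bound.

Put $b_n=(\ell t_n^p)^{1/(1+p)}$ and $\alpha=p/(1+p)$. Equation (3.7) says that $t_n=t_{n+1}(1+1/b_{n+1})$, and hence
$$b_n=b_{n+1}(1+1/b_{n+1})^\alpha.$$
For $0\le z\le2$, concavity gives $(1+z)^\alpha\ge1+(3^\alpha-1)z/2\ge1+pz/4$. Thus $b_n-b_{n+1}\ge p/4$ whenever $b_{n+1}\ge1/2$.

Since $b_n$ decreases and $b_0=h^{1/(1+p)}$, it follows that $b_N<1/2$. Hence $\ell t_N^p\le1/2$. Finally, (3.7) implies $\ell t_{n+1}^p\le(\ell t_n^p)^{1+p}$, which yields (3.8). $\square$

For $p=1$ the initial phase thus lasts $O(\sqrt h)$ steps. The bound of [13] for a damped method, which applies to more general equations, is linear in the corresponding quantity.

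**Theorem 3.9.** *Assume (A), let (C) hold on $\mathbb R$, and suppose that $\lambda R_\lambda1\le1$ for all large $\lambda$. Let $\phi=\phi_1+\phi_2$, where $\phi_1$ is convex and $\phi_2$ is concave in $s$, both are $C^2$ in $s$, and*
$$|\partial_s^2\phi_i|\le Z\,\partial_s\phi_i\qquad(i=1,2)$$
*for some $Z>0$. Take $g=\partial_s\phi$. For $u_0\in D(A)$ define*
$$\theta_0=Z\beta\|\mathcal F(u_0)\|,\qquad\theta_{n+1}=\theta_n-1+e^{-\theta_n}.$$
*Then $Z\|u_n-u^\star\|\le\theta_n$ for all $n$, and $\theta_{\lceil\theta_0\rceil+k}\le2^{1-2^k}$ for all $k\ge0$.*

*Proof.* We have $W_0\le\theta_0/Z$. Apply Lemma 3.7 inductively with $w=\theta_n/Z$, $\tau=\theta_{n+1}/Z$ and $y=0$. Hypothesis (i) follows by applying Lemma 3.3(ii) to $\phi_1$ and $\phi_2$. Hypothesis (ii) follows from $\lambda R_\lambda1\le1$. Hence $W_n\le\theta_n/Z$.

The inequality $e^z\le1+(e-1)z$ on $[0,1]$, taken at $z=e^{-\theta_n}$, gives
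$$e^{\theta_{n+1}}-1\le e^{-1}(e^{\theta_n}-1).$$
Therefore $\theta_n\le e^{\theta_0-n}$, and in particular $\theta_{\lceil\theta_0\rceil}\le1$. The last assertion follows from $\theta_{n+1}\le\theta_n^2/2$. $\square$

## 4. Numerical work and examples

**Example 4.1 (a power law).** Consider
$$-v''+|v|^{1/2}v=f,\qquad v(0)=v(1)=0,$$
or its central difference discretization on any uniform grid. In both cases we take $\kappa=0$ and have $\psi=x(1-x)/2$, $\beta\le1/8$ and $\omega(t)=\frac32t^{1/2}$. By Theorem 3.4, Newton's method converges for every bounded $f$ and every bounded starting point.

For $u_0=0$ and $\|f\|\le800$, formula (3.6) gives the following bounds, rounded upwards. They hold on every grid.

| $n$ | 0 | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| error bound | $100$ | $39.3$ | $9.84$ | $0.960$ | $1.01\times10^{-2}$ | $4.8\times10^{-7}$ |

In the continuous problem, take $f=800$ on $(0,2/3)$ and $f=-800$ on $(2/3,1)$. Then $u_1(1/2)=500/9$ and $u_1'(1)=400/9$. So $u_1$ changes sign, and the convex theory does not apply. In the sup-norm, $L_0=3/16$ and $L_0\eta^{1/2}>1.39$, so (2.1) fails as well.

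**Example 4.2 (the Poisson–Boltzmann equation).** Consider $Au+\sinh u=f$. Let $A$ be $-\varepsilon\Delta$ with homogeneous Dirichlet or Neumann conditions, or any matrix with nonpositive off-diagonal entries and nonnegative row sums. Conditions (A) and (C) hold with $\kappa=1$, and $\lambda R_\lambda1\le1$ for $\lambda>0$. In particular, $\beta\le1$.

Apply Theorem 3.9 with $\phi_1=e^s/2$, $\phi_2=-e^{-s}/2$, $Z=1$ and $u_0=0$. It gives
$$\|u_{\lceil\|f\|\rceil+k}-u^\star\|\le2^{1-2^k}.$$
This bound does not depend on $\varepsilon$, the domain, the dimension or the mesh.

The term $\|f\|$ is asymptotically sharp. For the Neumann problem with constant $f>0$, the iterates are constant, $u_1=f$ and $u_{n+1}>u_n-1$. At least $f-\operatorname{arsinh}f$ steps are therefore needed to bring the error down to $1$.

**Example 4.3 (sharpness of Theorem 3.8).** Let $B\ge1$, and let $A=d/dx$ on $(0,2B)$ with $u(0)=0$. Condition (A) holds with $\kappa=0$ and $\beta=2B$. Take
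$$\phi(s)=(s^+)^{1+p},\qquad f=-1\text{ on }(0,B),\qquad f=1\text{ on }(B,2B),\qquad u_0=\min\{x,1\}.$$
Then $u^\star=-\min\{x,2B-x\}$, $t_0=6B$ and $h=2B(6B)^p$. By convexity,
$$(A+g(u_n))(u_{n+1}-u^\star)=\phi(u^\star)-T(u_n,u^\star)\ge0.$$
So $z=1-u_{n+1}$ is at most $B+1$. On $(B,2B)$ it satisfies
$$z'+g(u_n)z=T(u_n,1)-1\le0.$$

Suppose that $u_n\ge1/2$ on $[\xi,2B]$, where $\xi\ge B$. On that interval $g(u_n)\ge(1+p)2^{-p}\ge1$, so $z(x)\le(B+1)e^{-(x-\xi)}$. Hence $u_{n+1}\ge1/2$ for $x\ge\xi+\log(2B+2)$. Starting from $\xi=B$ and evaluating at $x=3B/2$, we obtain
$$\|u_n-u^\star\|\ge\frac B2=\frac{t_0}{12}\qquad\text{for }n\le\frac B{2\log(2B+2)}.$$
As $B\to\infty$, the initial phase lasts at least a constant multiple of $h^{1/(1+p)}/\log h$ steps.

**Example 4.4 (reaction–diffusion equations).** Let $\phi$ be a polynomial of odd degree with positive leading coefficient. Its leading monomial $\varphi$ has a convex derivative, so it contributes at least $(\varphi'(s)+\varphi'(t))/2$ to $K(s,t)$. The remaining terms of $K$ have lower degree. Thus $K$ is bounded below, and (C) holds on $\mathbb R$ for some $\kappa$.

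The heat operator satisfies (A) for that $\kappa$. Newton's method applied in space and time to $u_t-\Delta u+\phi(u)=f$, with bounded $f$ and zero initial and boundary values, therefore converges from every bounded starting point, on every finite time interval. This includes the nonmonotone Allen–Cahn nonlinearity $u^3-u$.

**Example 4.5 (limits of the hypotheses).** The test problem $v''+v^{3/2}=0$, $v(0)=v(1)=0$, of [2] has the opposite sign to Example 4.1. Our global theorem does not cover it, and for its odd extension global convergence is false.

Indeed, let $\phi(s)=-|s|^{1/2}s$, let $v^\star$ be the positive solution, and put $u=v^\star/4$. Then
$$-u''=2u^{3/2}=T(u,-u).$$
The linearization $-d^2/dx^2-\frac34(v^\star)^{1/2}$ is invertible, because $-d^2/dx^2-(v^\star)^{1/2}$ has principal eigenvalue zero. So Newton's method alternates between $v^\star/4$ and $-v^\star/4$.

Nor can (A) be replaced by symmetry and positive definiteness. We adapt an active-set cycle from [7]. Take
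$$A=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad f=\begin{pmatrix}-2\\-1\\3\end{pmatrix},\qquad\phi(s)=\nu s^+.$$
The leading minors of $A$ are $4$, $11$ and $2$, and $\phi$ satisfies (C) with $\kappa=0$.

A Newton step depends only on the set $S$ of positive coordinates. Multiply the coordinates of the new iterate that belong to $S$ by $\nu$, and let $\nu\to\infty$. For $S=\{2\}$, $\{1,2,3\}$ and $\{3\}$, the limits are respectively
$$\tfrac13(1,2,2),\qquad(-2,-1,3),\qquad\tfrac1{11}(-13,6,-2).$$
For large $\nu$ the method therefore cycles through these three sets.
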